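# A SHORT PROOF OF THE SMITH–McCARDLE THEOREMS ON STOCHASTIC DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

Smith and McCardle showed that the value functions of a stochastic dynamic program inherit a closed convex cone property when the rewards and transitions satisfy suitable joint and stochastic versions of it. The difficult step is a representation theorem: every nonempty convex cone of real-valued functions that is closed in the topology of pointwise convergence is defined by linear inequalities, each involving finitely many function values. In this paper we prove that theorem directly. Closedness gives a lower bound on a finite sum of absolute values, and convexity lets us replace these absolute values, one at a time, by linear terms. No separation theorem, dual space, or compactness argument is invoked. We then derive the inheritance theorem, for models whose value functions and expectations are finite.

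*Subject classifications:* Dynamic programming: structure of value functions. Mathematics: convexity.

## 1. INTRODUCTION

Much of what is known about a sequential decision model usually comes from the shape of its value function. Monotonicity, convexity, and supermodularity are each defined by comparing a few function values, and such comparisons can be carried through the expectations and maximizations in the dynamic programming recursion. Smith and McCardle (2002) showed that *every* closed convex cone property is defined by comparisons of this kind (their Proposition 1). On this representation they built a general inheritance theorem for value functions (their Proposition 5).

The question we address is how little is needed to obtain the representation, which is the only one of their five propositions with a long proof. That proof takes a linear functional from the separation theorem for locally convex spaces and then shows that it depends on only finitely many points. We start with the points, which the definition of closedness supplies, and compute their weights one after another. Each weight is given by an explicit supremum.

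In §2, we illustrate the idea with two examples. In §3, we prove the representation theorem on an arbitrary domain and compare the proof with the alternatives. In §§4 and 5, we deduce the remaining propositions of Smith and McCardle. Those short deductions follow theirs and are included so that the inheritance theorem is proved here in full.

The ingredients have a long history. The representation is a case of the bipolar theorem; see Leonetti and Principi (2022) for that theorem and its uses in decision theory. Athey (1998) studied closed convex cone properties of stochastic objective functions. Reducing a question about a weak topology to finitely many coordinates is a standard device. Our one lemma is a special case of a theorem of Fan et al. (1957), and we prove it by the interpolation argument of Helly (1912), familiar from the one-dimensional step of the Hahn–Banach theorem. Multipliers are also found one at a time in inductive proofs of Farkas' lemma, such as Bartl (2008). What we contribute is the proof obtained by applying this interpolation directly to the inequality that expresses closedness. We have not seen the representation proved in this way.

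## 2. MOTIVATING EXAMPLES

In each example, a function $f$ on $\mathbb{R}$ lacks a property, and every function $g$ with the property must stay away from $f$ on a small set of points.

1. *Increasing.* Suppose $f(0)=1$ and $f(1)=0$. Every increasing $g$ satisfies
$$|g(0)-1|+|g(1)|\geqslant 1.$$
Replacing the absolute values by the multipliers $-1$ and $1$ gives $-(g(0)-1)+g(1)\geqslant 1$. This is the test $g(0)\leqslant g(1)$, which $f$ fails.

2. *Convex.* Suppose $f(0)=f(2)=0$ and $f(1)=1$. Every convex $g$ satisfies
$$|g(0)|+|g(1)-1|+|g(2)|\geqslant 1.$$
The multipliers $\tfrac12,-1,\tfrac12$ turn this into the test $g(1)\leqslant\tfrac12 g(0)+\tfrac12 g(2)$, which $f$ fails.

We will show that such multipliers always exist.

## 3. CLOSED CONVEX CONE PROPERTIES

### 3.1. Definitions

Let $\Theta$ be any set, let $P$ be a property of real-valued functions on $\Theta$, and let $\Pi$ be the set of functions satisfying $P$. We call $\Pi$ a *convex cone* if it contains the zero function and contains $ag+bh$ whenever $g,h\in\Pi$ and $a,b\geqslant0$.

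By the definition of the topology of pointwise convergence, $\Pi$ is *closed* if, for each $f\notin\Pi$, there are points $\theta_1,\dots,\theta_n$ and an $\varepsilon>0$ such that every $g\in\Pi$ differs from $f$ by at least $\varepsilon$ at one of these points.

DEFINITION 1. $P$ is a *C3 property* if $\Pi$ is a closed convex cone. It is a *C5 property* if $\Pi$ also contains the constant functions.

### 3.2. Removing an Absolute Value

LEMMA 1. *Let $F$ be a convex function and $L$ an affine function, both real-valued, on a convex subset $\Pi$ of a real vector space. If $F+|L|\geqslant0$ on $\Pi$, then there is a number $w\in[-1,1]$ such that $F+wL\geqslant0$ on $\Pi$.*

PROOF. Let
$$w=\sup\Big(\{-1\}\cup\{-F(g)/L(g): g\in\Pi,\ L(g)>0\}\Big). \tag{1}$$
By hypothesis the ratios in (1) are at most 1, so $w\in[-1,1]$. The inequality $F+wL\geqslant0$ holds where $L>0$ by (1), and where $L=0$ by hypothesis.

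Now take $h\in\Pi$ with $L(h)<0$. For any $g\in\Pi$ with $L(g)>0$, consider the convex combination of $g$ and $h$ with weights proportional to $1/L(g)$ and $1/|L(h)|$. At this point $L=0$, and hence $F\geqslant0$. Convexity of $F$ then gives
$$\frac{F(g)}{L(g)}+\frac{F(h)}{|L(h)|}\geqslant0.$$
Thus $F(h)/|L(h)|$ is at least as large as every ratio in (1), and by hypothesis it is at least $-1$. It is therefore at least $w$, which means that $F(h)+wL(h)\geqslant0$. □

### 3.3. Inequality Representation

PROPOSITION 1. *$P$ is a C3 property if and only if $\Pi$ is the set of solutions $g$ of a system*
$$\sum_{\beta\in B_\alpha}\lambda_\beta\, g(\theta_\beta)\leqslant\sum_{\gamma\in\Gamma_\alpha}\lambda_\gamma\, g(\theta_\gamma)\quad\text{for all }\alpha\in\mathcal A, \tag{2}$$
*where the index sets $B_\alpha$ and $\Gamma_\alpha$ are finite, the points lie in $\Theta$, and the weights are positive.¹ If $P$ is a C5 property, each inequality can be scaled so that the weights on each side sum to one.*

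PROOF. Evaluation at a point is linear and continuous. Each inequality in (2) therefore defines a closed convex cone, and so does the whole system.

Conversely, let $P$ be a C3 property, and let $\mathcal A$ index all inequalities of the form (2) that hold throughout $\Pi$. We show that any $f\notin\Pi$ violates one of them. Take $\theta_1,\dots,\theta_n$ and $\varepsilon$ from the definition of closedness, and put $L_i(g)=g(\theta_i)-f(\theta_i)$. Then
$$|L_1|+\dots+|L_n|\geqslant\varepsilon\quad\text{on }\Pi. \tag{3}$$
For $j=1,\dots,n$ in turn, use Lemma 1 to replace $|L_j|$ by $w_jL_j$. The lemma applies at each step because the rest of the inequality,
$$F=\sum_{i<j}w_iL_i+\sum_{i>j}|L_i|-\varepsilon,$$
is convex. After $n$ steps, (3) has become
$$\sum_{i=1}^n w_i\,g(\theta_i)\geqslant\varepsilon+\sum_{i=1}^n w_i\,f(\theta_i)\quad\text{for all }g\in\Pi. \tag{4}$$
Taking $g=0$ gives $\sum_i w_if(\theta_i)<0$. On the other hand, $\sum_i w_ig(\theta_i)\geqslant0$ for every $g\in\Pi$, since otherwise a large positive multiple of $g$ would violate (4). Dropping the zero weights and moving the terms with negative weights to the other side, we obtain an inequality of the system that $f$ violates.

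Finally, if $P$ is a C5 property, substituting the constants $1$ and $-1$ into (2) shows that the two sides have equal total weight. Divide by this total. □

To see the construction at work, return to the first example of §2, where $\varepsilon=1$. In the first step, the ratios in (1) are $(1-g(1))/(g(0)-1)$ with $1<g(0)\leqslant g(1)$. None exceeds $-1$, so $w_1=-1$. In the second step, they are $g(0)/g(1)$ with $g(0)\leqslant g(1)$ and $g(1)>0$, so $w_2=1$.

### 3.4. Other Proofs

We know of three other routes to Proposition 1.

1. *Separation.* Smith and McCardle cite the theorem that a closed convex set in a locally convex space is an intersection of closed half-spaces. This rests on the Hahn–Banach theorem. They then make the half-spaces homogeneous and prove that a continuous linear functional on $\mathbb{R}^\Theta$ depends on finitely many coordinates. Of the machinery behind their citation, we retain only Helly's interpolation. We need no gauge functions, transfinite extension, or description of the dual space.

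2. *The Bipolar Theorem.* One can quote this theorem for $\mathbb{R}^\Theta$ paired with the finitely supported weights. In that setting, however, it is a restatement of the equivalence in Proposition 1, and its usual proof is the first route.

3. *Nearest Points.* The most economical alternative we know is to restrict $\Pi$ to $\theta_1,\dots,\theta_n$ and use Euclidean projection, as in Moreau (1962) or the proof of Farkas' lemma in Kager (2022). The restricted cone need not be closed,² so one first passes to its closure and checks that this is a convex cone. One then proves that a nearest point to $f$ exists and differentiates the squared distance to obtain the inequality. Our proof needs none of these steps. It works in $\Pi$ itself and never requires an optimum to be attained.

If the existence of nearest points is taken as known, the third route is about as short as ours. The advantage of our proof is that it has no such result behind it. The only fact of analysis it needs is that a nonempty set of real numbers that is bounded above has a supremum.

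## 4. PROPERTIES OF CONDITIONAL EXPECTATIONS

Let $\tilde x(\theta)$ be a random element of a measurable space $X$ with distribution $\mu(\theta)$, and let $U$ be a set of functions on $X$ that are integrable under every $\mu(\theta)$. For finite nonnegative combinations $\nu_1,\nu_2$ of these measures, write $\nu_1\precsim_U\nu_2$ if $\int u\,d\nu_1\leqslant\int u\,d\nu_2$ for every $u\in U$.

DEFINITION 2. Let $P$ be a C3 property represented by (2). We say that $\tilde x(\theta)$ *satisfies* $P(\succsim_U)$ if
$$\sum_{\beta\in B_\alpha}\lambda_\beta\,\mu(\theta_\beta)\precsim_U\sum_{\gamma\in\Gamma_\alpha}\lambda_\gamma\,\mu(\theta_\gamma)\quad\text{for all }\alpha\in\mathcal A. \tag{5}$$

PROPOSITION 2. *For a C3 property $P$, the function $\theta\mapsto\mathrm E[u(\tilde x(\theta))]$ satisfies $P$ for every $u\in U$ if and only if $\tilde x(\theta)$ satisfies $P(\succsim_U)$.*

PROOF. Integrating $u$ against the two sides of (5) gives the two sides of (2) for $g(\theta)=\mathrm E[u(\tilde x(\theta))]$. □

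Thus every C3 property has a stochastic version, and this version does not depend on the representation chosen.

## 5. CHARACTERIZING VALUE FUNCTIONS

### 5.1. Maximization

Let $A$ be a nonempty set of actions, and fix any representation (2) of a C3 property $P$.

DEFINITION 3. A C3 property $P^*$ on $A\times\Theta$ is a *joint extension* of $P$ if, for every $q$ satisfying $P^*$, every $\alpha\in\mathcal A$, and all actions $\{a_\beta\}_{\beta\in B_\alpha}$ in $A$, there are actions $\{a_\gamma\}_{\gamma\in\Gamma_\alpha}$ in $A$ with
$$\sum_{\beta\in B_\alpha}\lambda_\beta\, q(a_\beta,\theta_\beta)\leqslant\sum_{\gamma\in\Gamma_\alpha}\lambda_\gamma\, q(a_\gamma,\theta_\gamma). \tag{6}$$

The next result is Proposition 4 of Smith and McCardle.

PROPOSITION 3. *If $q$ satisfies a joint extension of the C3 property $P$ and $g(\theta)=\sup_{a\in A}q(a,\theta)$ is finite for all $\theta$, then $g$ satisfies $P$.*

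PROOF. The right side of (6) is at most $\sum_\gamma\lambda_\gamma g(\theta_\gamma)$, whatever the actions. The finitely many actions $a_\beta$ may be chosen independently and the weights are positive, so the supremum of the left side is $\sum_\beta\lambda_\beta g(\theta_\beta)$. Hence $g$ satisfies (2). □

### 5.2. Markov Decision and Reward Processes

Consider a model with state space $X$, nonempty action sets $A_k$ that do not depend on the state, real-valued rewards $r_k$, and discount factors $\delta_k\geqslant0$. The value functions are $v_0^*=0$ and, for $k\geqslant1$,
$$v_k^*(x)=\sup_{a\in A_k}\big\{r_k(a,x)+\delta_k\mathrm E[v_{k-1}^*(\tilde x_{k-1}(a,x))]\big\}. \tag{7}$$
As is implicit in Smith and McCardle, we assume that the expectations in (7) exist and are finite and that the suprema are finite. The following is their inheritance theorem, Proposition 5.³

PROPOSITION 4. *Let $P$ be a C3 property on $X$. For each $k\geqslant1$, let $P_k^*$ be a joint extension of $P$ on $A_k\times X$, and let $U_k$ be the set of functions that satisfy $P$ and are integrable under all period-$k$ transitions. Suppose that, for each $k\geqslant 1$,*

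*(a) $r_k(a,x)$ satisfies $P_k^*$, and*

*(b) $\tilde x_{k-1}(a,x)$ satisfies $P_k^*(\succsim_{U_k})$.*

*Then every $v_k^*$ satisfies $P$. If the $v_k^*$ converge pointwise to a real-valued function, that function also satisfies $P$.*

PROOF. The function $v_0^*=0$ satisfies $P$. Suppose $v_{k-1}^*$ does, so that $v_{k-1}^*\in U_k$. By (b) and Proposition 2, the expectation in (7) satisfies $P_k^*$ as a function of $(a,x)$. The functions satisfying $P_k^*$ form a convex cone, so by (a) the expression in braces satisfies $P_k^*$. By Proposition 3, $v_k^*$ satisfies $P$, which completes the induction. The statement about the limit follows from closedness. □

When there is only one action, $P$ is a joint extension of itself. Proposition 4 then gives the theorem for Markov reward processes, which is Proposition 3 of Smith and McCardle.

## 6. SUMMARY

If a function lacks a closed convex cone property, then on some finite set of points its total absolute deviation from the functions having the property is bounded away from zero. Replacing the absolute values by linear terms, one at a time, turns this bound into a test that the function fails. This proves the inequality representation on an arbitrary domain, and the inheritance theorems for Markov reward and decision processes follow by substitution and induction.

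## ENDNOTES

1. An empty sum is zero, as is needed for a test such as $0\leqslant g(\theta)$. We omit the trivial inequality in which both sums are empty.

2. On $\Theta=\{1,2,3\}$, the conditions $g(1)\geqslant0$, $g(3)\geqslant0$, and $g(2)^2\leqslant g(1)g(3)$ define a closed convex cone. Its restriction to $\{1,2\}$ is the open half-plane $g(1)>0$ together with the origin.

3. We make explicit two conventions used in the original proof. The dominance order is generated by all integrable functions satisfying $P$, and the actions in the joint extension are feasible in the period concerned. Smith and McCardle state the case in which $P_k^*$ does not vary with $k$.

## REFERENCES

Athey, S. 1998. Characterizing properties of stochastic objective functions. Working paper, MIT, Cambridge, MA.

Bartl, D. 2008. A short algebraic proof of the Farkas lemma. *SIAM J. Optim.* **19** 234–239.

Fan, K., I. Glicksberg, A. J. Hoffman. 1957. Systems of inequalities involving convex functions. *Proc. Amer. Math. Soc.* **8** 617–622.

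Helly, E. 1912. Über lineare Funktionaloperationen. *Sitzungsber. Akad. Wiss. Wien* **121** 265–297.

Kager, W. 2022. A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678.

Leonetti, P., G. Principi. 2022. Representations of cones and applications to decision theory. arXiv:2209.06310.

Moreau, J. J. 1962. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris* **255** 238–240.

Smith, J. E., K. F. McCardle. 2002. Structural properties of stochastic dynamic programs. *Oper. Res.* **50** 796–809.
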